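\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\meas}{meas}
\allowdisplaybreaks

\title{Minimal Actuation for Rapid Stabilization\\ of Multilayer Timoshenko Beams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many boundary actuators are needed for the rapid stabilization of an $N$-layer Timoshenko beam with constant coefficients, whose uncontrolled end has anti-stiffness and noncritical anti-damping. The known design uses $2N$ independent forces and torques. We generate these from $m$ inputs through a constant matrix, and characterize the matrices that allow every decay rate in the energy norm. If $m<N$, no exponential decay in this norm is possible. If each anti-damping coefficient avoids three explicit values, then one input per layer suffices, for arbitrary transport speeds and almost every value of the lower-order coefficients. With fewer inputs, rapid stabilization costs regularity of the initial data. For each actuation matrix without zero rows, we compute the critical loss of derivatives for almost every beam. It equals $1/m$ for $m<N$ inputs in general position. All stabilizing laws are linear, time-invariant state feedbacks.
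\end{abstract}

\section{Introduction}

\paragraph*{Composite Beams}
A laminated beam has two vibrating variables per layer, a displacement and a rotation. Anti-damping at its tip can make infinitely many modes unstable, and feedback is then needed to bring the structure to rest. Fitting each layer with its own force and its own torque actuator is demanding. It is therefore natural to ask how many independent inputs are really required, and what is lost when fewer are available.

\paragraph*{Literature: Rapid Stabilization of Timoshenko and Laminated Beams}
Backstepping for coupled hyperbolic systems~\cite{hu,auriol} has given arbitrary decay rates for Timoshenko beams with one layer~\cite{chen1} and two layers~\cite{chen2}. Chen, Vazquez, Qiao and Krstic~\cite{source} treat $N$ layers and allow equal transport speeds (isotachic states). Their theorem for the beam uses $2N$ independent inputs. They remark, without proof, that a common force or torque cannot give rapid stabilization. More recently, Schmidt et al~\cite{schmidt} gave a multi-input flatness-based design for a single layer.

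\paragraph*{Literature: Underactuated Hyperbolic PDEs}
Akil et al~\cite{akil} control a conservative one-layer Timoshenko beam with one input, in spaces that depend on the arithmetic of the coefficients. Ammari and Sini~\cite{ammari1} show that the longitudinal motion of a two-member composite beam is exactly controllable with two forces, but not with a force on one member only. Braun et al~\cite{braun} stabilize general underactuated balance laws whose principal part is exponentially stable. That assumption always fails here, because rotational waves are reflected without loss. Frequency-domain controllability tests for difference equations and related hyperbolic systems are due to Chitour et al~\cite{chitour1,chitour2}, and our conditions (H1) and (H2) are of the same type.

For several strings driven by one control, Diophantine approximation is known to produce a loss of derivatives; see Avdonin and Tucsnak~\cite{avdonin} and D\'ager and Zuazua~\cite{dager}. The threshold of one derivative for one input, and the idea of grouping close frequencies~\cite{baiocchi}, come from that theory. Exponents from simultaneous approximation also occur for one string with several point sources~\cite{ammari2}. We know of no earlier determination of the least number of actuators for the $N$-layer beam, or of the loss as a function of the actuation matrix.

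\paragraph*{Contribution}
We strengthen the beam theorem of~\cite{source} in three ways.
\begin{itemize}
\item First, under the same assumption as in~\cite{source}, we characterize all constant actuation matrices that allow rapid stabilization in the energy norm, and we give a formula for the least number of inputs (Theorem~\ref{thm1}). The stabilizability proved in~\cite{source} is the case of the identity matrix.
\item Second, this number is never below $N$. It equals $N$ for arbitrary speeds and almost all lower-order coefficients, provided each anti-damping coefficient avoids three values, one of which is zero (Theorem~\ref{thm2}). With no anti-damping at all it equals $2N$. Thus the source of instability is also what allows half of the actuators to be removed.
\item Third, for each actuation matrix without zero rows and almost every beam, the critical loss of derivatives is $0$ or $1/k$, with an integer $k$ read off from the matrix (Theorem~\ref{thm3}). The main new tool is a measure estimate for multi-input Kalman matrices (Lemma~\ref{lem-small}). For $k=1$ a further argument is needed, since the couplings move the eigenvalues by as much as their smallest gaps.
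\end{itemize}
Our feedback is the linear-quadratic optimal one, so it is less explicit than a backstepping law. The results concern the beam, and not the general PIDE-ODE class also studied in~\cite{source}.

Section~\ref{sec-problem} gives the model. Section~\ref{sec-design} defines the control law and states the results. Section~\ref{sec-analysis} reduces the high frequencies to small finite-dimensional systems. Section~\ref{sec-stability} studies the closed loop and proves Theorem~\ref{thm1}, and Section~\ref{sec-few} proves Theorems~\ref{thm2} and~\ref{thm3}. Examples and concluding remarks follow in Sections~\ref{sec-examples} and~\ref{sec-conclusion}.

\section{Problem Statement}\label{sec-problem}

We use the model of~\cite{source}. For $x\in(0,1)$ and $i=1,\dots,N$, the displacements $v_i$ and rotations $\theta_i$ satisfy
\begin{align}
\beta_i v_{i,tt}&=\eta_i(v_{i,xx}+\theta_{i,x})+k_{no}^{i-1}\mathsf s_{no}^{i-1}-k_{no}^{i}\mathsf s_{no}^{i},\label{beam1}\\
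\zeta_i\theta_{i,tt}&=\alpha_i\theta_{i,xx}-\eta_i(v_{i,x}+\theta_i)+h_2^{i-1}k_{ta}^{i-1}\mathsf s_{ta}^{i-1}+h_1^{i}k_{ta}^{i}\mathsf s_{ta}^{i}.
\end{align}
Here $\mathsf s^i_{no}=v_i-v_{i+1}$ and $\mathsf s^i_{ta}=-h_1^i\theta_i-h_2^i\theta_{i+1}$, and terms with superscript $0$ or $N$ are absent. All coefficients are real constants, and $\beta_i,\zeta_i,\eta_i,\alpha_i>0$. The boundary conditions are
\begin{equation}\label{beam3}
\begin{aligned}
v_{i,x}(0,t)&=\theta_i(0,t)-\xi_{2i-1}v_{i,t}(0,t)-\xi_{2i}v_i(0,t), & v_{i,x}(1,t)&=U_{2i-1}(t),\\
\theta_{i,x}(0,t)&=0, & \theta_{i,x}(1,t)&=U_{2i}(t),
\end{aligned}
\end{equation}
with anti-damping $\xi_{2i-1}$ and anti-stiffness $\xi_{2i}$. Put $n=2N$. The forces and torques are produced by $m\ge1$ inputs:
\[
U(t)=Gu(t),\qquad G\in\R^{n\times m}.
\]

Define $\tau_{2i-1}=\sqrt{\beta_i/\eta_i}$, $\tau_{2i}=\sqrt{\zeta_i/\alpha_i}$, $\gamma_i=\eta_i/\alpha_i$, $b_{2i-1}=\xi_{2i-1}$ and $b_{2i}=0$. The transport speeds are $1/\tau_j$. For $w=(v_1,\theta_1,\dots,v_N,\theta_N)^\top$, the plant reads
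\begin{equation}\label{plant}
T^2w_{tt}=w_{xx}+Pw_x+Qw,\qquad w_x(0)=Ew(0)-\Xi w_t(0),\qquad w_x(1)=Gu.
\end{equation}
Here $T=\diag(\tau_j)$, $\Xi=\diag(b_j)$, the matrix $Q$ collects the terms of order zero, and $P$ and $E$ are block diagonal with blocks
\[
P_i=\begin{bmatrix}0&1\\-\gamma_i&0\end{bmatrix},\qquad E_i=\begin{bmatrix}-\xi_{2i}&1\\0&0\end{bmatrix}.
\]
We regard $\eta_i$, $h^i_1$, $h^i_2$ and $\xi_{2i-1}$ as fixed. The beam is then described by $\tau=(\tau_j)$ and by the lower-order coefficients
\[
p=(\gamma_i,\xi_{2i},k^i_{no},k^i_{ta})_i\in\R^{4N-2},\qquad \gamma_i>0.
\]
``Almost every'' refers to Lebesgue measure in these variables. The matrices $P,Q,E$ are polynomials in $p$. As in~\cite{source}, the following is assumed throughout.

\begin{assumption}\label{ass}
$\xi_{2i-1}\neq\tau_{2i-1}$ for $i=1,\dots,N$.
\end{assumption}

The state is $z=(w,w_t)$ in the energy space $H=H^1(0,1)^n\times L^2(0,1)^n$, whose norm is written $\|\cdot\|$. Spaces are complexified when needed. In the Riemann variables $Y=w_x+Tw_t$, $Z=w_x-Tw_t$, $X=w(0)$, the plant becomes
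\begin{gather*}
TY_t=Y_x+(Pw_x+Qw),\qquad TZ_t=-Z_x-(Pw_x+Qw),\qquad (T-\Xi)\dot X=Y(0)-EX,\\
Z(0)=EX-(T+\Xi)\dot X,\qquad Y(1)=-Z(1)+2Gu.
\end{gather*}
For $P=Q=0$ this system is solved along characteristics, and $Pw_x+Qw$ is a bounded perturbation. Hence every $z_0\in H$ and $u\in L^2_{\rm loc}$ give a unique solution $z\in C([0,\infty);H)$, and
\begin{equation}\label{wp}
\|z(t)\|\le C\big(\|z_0\|+\|u\|_{L^2(0,t)}\big),\qquad 0\le t\le1.
\end{equation}
If also $b_j\ne-\tau_j$ for all $j$, the same holds backward in time. These bounds are locally uniform in $p$, even for complex $p$.

Let $A$ be the generator for $u=0$. We measure regularity with the interpolation spaces
\[
H_\sigma=[H,D(A^2)]_{\sigma/2},\qquad 0\le\sigma\le2,
\]
with norms $\|\cdot\|_\sigma$. Their elements have $\sigma$ more derivatives than finite-energy data and satisfy the corresponding compatibility conditions. The goal is the estimate
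\begin{equation}\label{decay}
\|z(t)\|\le C\ee^{-\omega t}\|z_0\|_\sigma,\qquad t\ge0,\quad z_0\in H_\sigma.
\end{equation}
For $\sigma=0$ this is the estimate obtained in~\cite{source} with $G=I$. We call \eqref{decay} \emph{attainable} if there is $C$ such that every $z_0\in H_\sigma$ admits some $u\in L^2_{\rm loc}$ for which it holds. Our negative results exclude attainability, so they apply to controllers of every kind.

\section{Controller design}\label{sec-design}

\subsection{Block transformation and resonant states}

Let $P_0$ be obtained from $P$ by keeping the blocks $P_i$ with $\tau_{2i-1}=\tau_{2i}$ and setting the others to zero. Put
\[
R=\ee^{P_0/2},\qquad g_j=\text{row $j$ of }RG.
\]
The matrix $R$ plays the role of the isotachic block transformation of~\cite{hu,source} at $x=1$. If the two speeds of each layer differ, then $R=I$.

Let $W(x,s)$ solve $W_{xx}+PW_x+QW=s^2T^2W$ with $W(0,s)=I$ and $W_x(0,s)=E-s\Xi$. Define the entire functions
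\[
\Delta(s)=RW_x(1,s),\qquad d_j(s)=\tau_j\sinh(\tau_js)-b_j\cosh(\tau_js).
\]
The eigenvalues of $A$ are the zeros of $\det\Delta$, and their largest geometric multiplicity is
\[
\mu=\max_{s\in\C}\dim\ker\Delta(s).
\]
The zeros of $d_j$ solve $\ee^{2\tau_js}=\rho_j$, where $\rho_j=(\tau_j+b_j)/(\tau_j-b_j)$. There are none if $\rho_j=0$. Otherwise they are simple, and form a progression of step $\ii\pi/\tau_j$ on the line $\re s=a_j:=\ln|\rho_j|/(2\tau_j)$.

A set $J\subset\{1,\dots,n\}$ is \emph{resonant} if one can choose a zero $\lambda_j$ of each $d_j$, $j\in J$, so that $\max_{j,l\in J}|\lambda_j-\lambda_l|$ is arbitrarily small. The most important example is
\[
\mathcal C=\{j:b_j=0\},\qquad n_c=|\mathcal C|=N+\#\{i:\xi_{2i-1}=0\}.
\]
This set contains all the rotations, and it is resonant because $d_j(0)=0$ for $j\in\mathcal C$. Moreover $a_j=0$ exactly when $j\in\mathcal C$. Hence every resonant set lies in $\mathcal C$ or in its complement, and has at most $n_c$ elements.

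\subsection{Boundary control law and stability results}

For $\omega>0$ define
\[
V_\omega(z_0)=\inf_u\int_0^\infty\ee^{2\omega t}\big(\|z(t)\|^2+|u(t)|^2\big)\,dt,\qquad
\mathcal X_\omega=\{z_0\in H:V_\omega(z_0)<\infty\},
\]
with $\|z_0\|^2_{\mathcal X_\omega}=\|z_0\|^2+V_\omega(z_0)$. The control law is
\begin{equation}\label{law}
u(t)=\mathcal K_\omega z(t),
\end{equation}
where $\mathcal K_\omega z_0$ is the value at $t=0$ of the optimal input for $z_0$. The next statement is standard in linear-quadratic theory~\cite{flt,weiss} when $\mathcal X_\omega=H$. It is proved in Section~\ref{sec-closed}.

\begin{proposition}\label{prop-feedback}
The space $\mathcal X_\omega$ is a Hilbert space, on which the optimal trajectories form a $C_0$-semigroup with a generator $A_\omega$. The map $\mathcal K_\omega:D(A_\omega)\to\R^m$ is linear and bounded for the graph norm, and the optimal trajectories starting in $D(A_\omega)$ satisfy \eqref{plant} and \eqref{law}. For all $z_0\in\mathcal X_\omega$ and $t\ge0$,
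\[
\ee^{\omega t}\|z(t)\|_{\mathcal X_\omega}+\|\ee^{\omega\cdot}u\|_{L^2(0,\infty)}\le C\|z_0\|_{\mathcal X_\omega}.
\]
\end{proposition}

As usual for unbounded feedbacks, \eqref{law} extends by density to all $z_0\in\mathcal X_\omega$, with $u$ understood in $L^2$. What remains to be found is the size of $\mathcal X_\omega$.

\begin{definition}
The matrix $G$ is \emph{rapidly stabilizing with loss $\sigma$} if $H_\sigma\subset\mathcal X_\omega$ continuously for every $\omega>0$.
\end{definition}

In that case the feedback \eqref{law} achieves \eqref{decay} for every prescribed $\omega$. If $\sigma=0$, the closed loop is a semigroup on the energy space itself.

\begin{theorem}\label{thm1}
Consider \eqref{beam1}--\eqref{beam3} with any parameters satisfying Assumption~\ref{ass}. The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is rapidly stabilizing with loss $0$.
\item[(b)] Estimate \eqref{decay} with $\sigma=0$ is attainable for every $\omega>0$.
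\item[(c)] Both of these conditions hold:
\begin{enumerate}
\item[\rm(H1)] $\rank[\,W_x(1,s)\ \ G\,]=n$ for all $s\in\C$;
\item[\rm(H2)] for every resonant set $J$, the rows $g_j$, $j\in J$, are linearly independent.
\end{enumerate}
\end{enumerate}
The least $m$ for which such a matrix exists is $\max\{n_c,\mu\}$, and almost every $G$ with that many columns has these properties. If $m<n_c$ and \eqref{decay} is attainable for some $\omega>0$, then $\sigma\ge1/m$.
\end{theorem}

For $G=I$, both (H1) and (H2) are trivially true.

\begin{theorem}\label{thm2}
Let $\tau$ be arbitrary, with $\xi_{2i-1}\ne\pm\tau_{2i-1}$ for all $i$. For almost every $p$, the least number of inputs for rapid stabilization with loss $0$ is
\[
n_c=N+\#\{i:\xi_{2i-1}=0\}.
\]
Suppose also that $\xi_{2i-1}\neq0$ for all $i$. Fix real numbers $c_i$, with $c_i\ne0$ whenever $\tau_{2i-1}\ne\tau_{2i}$. Then, for almost every $p$, the actuation
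\begin{equation}\label{perlayer}
U_{2i-1}=c_iu_i,\qquad U_{2i}=u_i,\qquad i=1,\dots,N,
\end{equation}
is rapidly stabilizing with loss $0$.
\end{theorem}

\begin{theorem}\label{thm3}
Fix any anti-damping coefficients and any $G\in\R^{n\times m}$ without zero rows. The following holds for almost every $(\tau,p)$.
\begin{enumerate}
\item[(a)] If the rows of $G$ indexed by $\mathcal C$ are linearly independent, then $G$ is rapidly stabilizing with loss $0$.
\item[(b)] Otherwise, let $k+1$ be the smallest number of these rows that are linearly dependent. Then $G$ is rapidly stabilizing with every loss $\sigma\in(1/k,2]$. If $\sigma<1/k$, or if $\sigma=1/k$ and $k\ge2$, then \eqref{decay} is not attainable for any $\omega>0$.
\end{enumerate}
\end{theorem}

For $m<n_c$ and $G$ in general position we have $k=m$, so the lower bound $1/m$ in Theorem~\ref{thm1} is sharp. Theorem~\ref{thm1} is proved in Section~\ref{sec-stability}, and Theorems~\ref{thm2} and~\ref{thm3} in Section~\ref{sec-few}.

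\section{Controller Analysis}\label{sec-analysis}

We first describe the plant in the frequency domain, and then attach a finite-dimensional system to each group of close eigenvalues. Below, $c$ and $C$ denote positive constants and $\bar\tau=\max_j\tau_j$.

\subsection{The characteristic matrix}

Let $\mathcal L(\varphi,\psi)=(\psi,\,T^{-2}(\varphi''+P\varphi'+Q\varphi))$ on
\[
\mathcal D=\{(\varphi,\psi)\in H^2(0,1)^n\times H^1(0,1)^n:\ \varphi'(0)=E\varphi(0)-\Xi\psi(0)\}.
\]
Then $A$ is the restriction of $\mathcal L$ given by $\varphi'(1)=0$. For $z=(w_0,w_1)\in H$, consider the equation $(s-\mathcal L)(\varphi,\psi)=z$. With $\hat Y=\varphi'+T\psi$ and $\hat Z=\varphi'-T\psi$, it gives $\psi=s\varphi-w_0$ and
\begin{equation}\label{ode}
\begin{aligned}
\hat Y'&=sT\hat Y-P\varphi'-Q\varphi-T(w_0'+Tw_1),\\
\hat Z'&=-sT\hat Z-P\varphi'-Q\varphi+T(w_0'-Tw_1),\qquad \varphi'=\tfrac12(\hat Y+\hat Z).
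\end{aligned}
\end{equation}
By Gronwall's inequality, for all $x,x_0\in[0,1]$,
\begin{equation}\label{gronwall}
(|\varphi|+|\varphi'|+|\psi|)(x)\le C\ee^{\bar\tau|\re s|}\big((|\varphi|+|\varphi'|+|\psi|)(x_0)+\|z\|\big).
\end{equation}
For each $y\in\C^n$ there is exactly one solution in $\mathcal D$ with $\varphi(0)=y$. It is linear in $(y,z)$ and entire in $s$. Hence there is an entire family of bounded operators $F(s):H\to\C^n$ such that
\begin{equation}\label{key}
R\varphi'(1)=\Delta(s)\varphi(0)-F(s)(s-\mathcal L)(\varphi,\psi)\qquad\text{for all }(\varphi,\psi)\in\mathcal D.
\end{equation}
Taking $x_0=0$ in \eqref{gronwall} gives
\begin{equation}\label{bounds}
\|(\varphi,\psi)\|\le C\ee^{\bar\tau|\re s|}\big((1+|s|)|y|+\|z\|\big),\qquad
\frac{|\Delta(s)|}{1+|s|}+\|F(s)\|\le C\ee^{\bar\tau|\re s|}.
\end{equation}
Along a classical solution of \eqref{plant}, identity \eqref{key} says that $\frac{d}{dt}F(s)z=sF(s)z+RGu-\Delta(s)w(0,t)$. By density, every solution therefore satisfies
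\begin{equation}\label{moment}
\ee^{-st}F(s)z(t)-F(s)z_0=\int_0^t\ee^{-st'}\big(RGu(t')-\Delta(s)w(0,t')\big)\,dt'.
\end{equation}

\begin{lemma}\label{lem-asym}
As $|s|\to\infty$ in a vertical strip,
\begin{align}
s^{-1}\Delta(s)&=\diag(d_j(s))+O(1/|s|),\label{asym}\\
F(s)(0,w_1)&=\int_0^1\ee^{xP_0/2}\cosh(s(1-x)T)\,T^2w_1(x)\,dx+O(\|w_1\|_{L^2}/|s|).\label{asymF}
\end{align}
The estimates are uniform for bounded complex $p$. They are also uniform for complex $\tau$ near a compact set of positive vectors with distinct entries, as long as the numbers $\re(s\tau_j)$ stay bounded.
\end{lemma}

\begin{proof}
When $w_0=0$ we have $\varphi=T^{-1}(\hat Y-\hat Z)/(2s)$. So \eqref{ode} is a system for $(\hat Y,\hat Z)$ with source $-(T^2w_1,T^2w_1)$ and constant matrix $s\Sigma+M+O(1/|s|)$, where
\[
\Sigma=\begin{bmatrix}T&0\\0&-T\end{bmatrix},\qquad M=-\frac12\begin{bmatrix}P&P\\P&P\end{bmatrix}.
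\]
The entries $M_{jl}$ with $\Sigma_{jj}=\Sigma_{ll}$ form the matrix $M_0=-\frac12\diag(P_0,P_0)$, which commutes with $\Sigma$. We can solve $\Gamma\Sigma-\Sigma\Gamma=M-M_0$ entry by entry. Conjugation by $I+\Gamma/s$ turns the system matrix into $s\Sigma+M_0+O(1/|s|)$. Since $\ee^{xs\Sigma}$ is bounded, the fundamental matrix is $\ee^{xs\Sigma}\ee^{xM_0}+O(1/|s|)$.

For $W$ the initial values are $\hat Y(0)=s(T-\Xi)+E$ and $\hat Z(0)=-s(T+\Xi)+E$. Thus
\[
W_x(1,s)=\tfrac s2\,\ee^{-P_0/2}\big(\ee^{sT}(T-\Xi)-\ee^{-sT}(T+\Xi)\big)+O(1),
\]
which is \eqref{asym}. Variation of constants with zero initial values gives \eqref{asymF}.
\end{proof}

\subsection{Reduction to finite-dimensional blocks}\label{sec-blocks}

Choose $\ell>0$ such that $(3n+3)\ell$ is smaller than $1$, than $\pi/\bar\tau$, and than the distance between any two distinct lines $\re s=a_j$. Cut each of these lines into cells $a_j+\ii\ell[l,l+1)$, $l\in\mathbb Z$. Mark a cell if it or one of its two neighbours contains a zero of one of $d_1,\dots,d_n$.

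A run of consecutive marked cells has at most $3n$ cells. Otherwise $n+1$ zeros, counted for each $d_j$ separately, would lie in $3n+3$ consecutive cells, and two of them would belong to the same $d_j$. Let $D_\nu$ be the open discs whose diameters are the maximal runs, and let $s_\nu$ be their centres.

These discs are at mutual distance at least $\ell$. Every zero lies in a disc, at distance at least $\ell$ from its boundary, and each disc contains at most one zero $\lambda_j$ of each $d_j$. Let $J_\nu$ be the set of $j$ for which $D_\nu$ contains one. By periodicity, in any vertical strip we have $|d_j|\ge c$ outside the discs. By \eqref{asym}, in such a strip,
\begin{equation}\label{inverse}
|\Delta(s)^{-1}|\le \frac{C}{1+|s|}\qquad\text{for $s$ outside the discs and $|s|$ large.}
\end{equation}

Let $\mathbb A_\nu$ be the space of $\C^n$-valued functions holomorphic in $D_\nu$ and continuous on its closure, with the supremum norm. We view $\C^{J_\nu}$ as the space of constant functions whose components outside $J_\nu$ vanish.

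\begin{lemma}\label{lem-div}
For $|s_\nu|$ large, every $f\in\mathbb A_\nu$ has a unique decomposition $f=s^{-1}\Delta y+\pi_\nu f$ with $y\in\mathbb A_\nu$ and $\pi_\nu f\in\C^{J_\nu}$, and $\|\pi_\nu\|\le C$. Define matrices $A_\nu$ and $B_\nu$ by $A_\nu r=\pi_\nu((s-s_\nu)r)$ and $B_\nu u=\pi_\nu(RGu)$. Then
\begin{equation}\label{AB}
A_\nu=\diag(\lambda_j-s_\nu)_{j\in J_\nu}+O(1/|s_\nu|),\qquad B_\nu=(g_j)_{j\in J_\nu}+O(1/|s_\nu|),
\end{equation}
and $\pi_\nu((s-s_\nu)f)=A_\nu\pi_\nu f$ for all $f\in\mathbb A_\nu$.
\end{lemma}

\begin{proof}
The map $(y,r)\mapsto\diag(d_j)y+r$ from $\mathbb A_\nu\times\C^{J_\nu}$ to $\mathbb A_\nu$ is invertible. Its inverse is given by $r_j=f_j(\lambda_j)$ for $j\in J_\nu$ and $y_j=(f_j-r_j)/d_j$, and is uniformly bounded by the maximum principle. By \eqref{asym} and a Neumann series, the map stays invertible when $\diag(d_j)$ is replaced by $s^{-1}\Delta$, and the inverse changes by $O(1/|s_\nu|)$. This gives the decomposition and \eqref{AB}. Multiplying the decomposition by $s-s_\nu$ gives the last identity.
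\end{proof}

Define the Kalman matrix and its least singular value by
\[
K_\nu=[\,B_\nu\ \ A_\nu B_\nu\ \cdots\ A_\nu^nB_\nu\,],\qquad \kappa(K)=\min_{|e|=1}|e^\top K|.
\]
For a $\C^m$-valued polynomial $f=\sum_{l=0}^nf_l(s-s_\nu)^l$, Lemma~\ref{lem-div} gives
\begin{equation}\label{kalman}
\pi_\nu(RGf)=\sum_{l=0}^nA_\nu^lB_\nu f_l.
\end{equation}

\begin{lemma}\label{lem-data}
Let $r_\nu(z)=\pi_\nu(F(\cdot)z)$. For $0\le\sigma\le2$, summing over the discs with $|s_\nu|$ large,
\[
\sum_\nu|s_\nu|^{2\sigma}|r_\nu(z)|^2\le C\|z\|_\sigma^2.
\]
\end{lemma}

\begin{proof}
By \eqref{bounds}, $|r_\nu(z)|\le C\|z\|$. By \eqref{key}, $r_\nu(Az)=(s_\nu+A_\nu)r_\nu(z)$ for $z\in D(A)$. Fix $\bar a$ above the growth bound of $A$. For real $y$ with $|y-\im s_\nu|\le1$,
\[
|r_\nu(z)|=\big|(\bar a+\ii y-s_\nu-A_\nu)\,r_\nu\big((\bar a+\ii y-A)^{-1}z\big)\big|\le C\|(\bar a+\ii y-A)^{-1}z\|.
\]
Square, integrate in $y$ and sum over $\nu$. The intervals have bounded overlap, so Plancherel's theorem gives the case $\sigma=0$. The case $\sigma=2$ follows from $r_\nu(z)=(s_\nu+A_\nu)^{-2}r_\nu(A^2z)$, and the other cases follow by interpolation.
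\end{proof}

\section{Stability and Analysis of Closed Loop}\label{sec-stability}

We construct the closed loop, give a sufficient and a necessary condition for \eqref{decay}, and combine them to obtain Theorem~\ref{thm1}.

\subsection{The closed-loop semigroup}\label{sec-closed}

\begin{proof}[Proof of Proposition~\ref{prop-feedback}]
Write $L^2_\omega$ for $L^2(0,\infty)$ with weight $\ee^{2\omega t}$. By \eqref{wp}, the triples $(z_0,z,u)$ that solve \eqref{plant} with finite cost form a closed subspace of $H\times L^2_\omega(H)\times L^2_\omega(\R^m)$. The optimal triples are those orthogonal to all triples with $z_0=0$. So they are unique, they depend linearly on $z_0$, and they form a Hilbert space isometric to $\mathcal X_\omega$.

A tail of an optimal trajectory is optimal. This gives the semigroup property and the bound $V_\omega(z(t))\le\ee^{-2\omega t}V_\omega(z_0)$. For $t\ge1$, averaging \eqref{wp} over the initial times in $[t-1,t]$ gives
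\[
\|z(t)\|^2\le C\int_{t-1}^t(\|z\|^2+|u|^2)\,dt'\le C\ee^{-2\omega t}V_\omega(z_0).
\]
For $t\le1$ we use \eqref{wp} directly. This proves the stated estimate. Strong continuity follows from the continuity of $z$ in $H$ and of translations in $L^2_\omega$.

If $z_0\in D(A_\omega)$, the difference quotients of $u$ converge in $L^2_\omega$ to the optimal input for $A_\omega z_0$. Hence $u\in H^1_{\rm loc}$, and $|u(0)|$ is bounded by a multiple of the graph norm of $z_0$. Applying this to $z(t)$ gives \eqref{law}.
\end{proof}

\subsection{A sufficient condition}

\begin{proposition}\label{prop-suff}
Suppose that {\rm(H1)} holds and that $\kappa(K_\nu)\ge c|s_\nu|^{-\sigma}$ for all but finitely many $\nu$, where $0\le\sigma\le2$. Then $G$ is rapidly stabilizing with loss $\sigma$.
\end{proposition}

\begin{proof}
Since $\mathcal X_\omega$ decreases with $\omega$, we may take $\omega$ large. Choose $\omega$ and $\bar a$ so that all discs lie in $-\omega+1<\re s<\bar a-1$, and so that $\det\Delta$ has no zero on $\re s=-\omega-1$. By \eqref{wp}, we may also assume that $\bar a$ exceeds the growth bound of $A$ and that
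\begin{equation}\label{right}
\|\ee^{-\bar at}z\|_{L^2(0,\infty;H)}\le C\big(\|z_0\|+\|\ee^{-\bar at}u\|_{L^2}\big).
\end{equation}
Let $\mathcal S=\{-\omega-1<\re s<\bar a+1\}$. Discard the finitely many discs for which the hypothesis or the results of Section~\ref{sec-blocks} fail. By \eqref{inverse}, only finitely many zeros of $\det\Delta$ in $\mathcal S$ are then uncovered. We add a small disc around each of them, keeping the notation $D_\nu$, $s_\nu$. The discs are now uniformly separated from each other and from $\partial\mathcal S$, and the bound in \eqref{inverse} holds throughout $\mathcal S$ outside them.

\emph{Step 1: local inputs.} Let $z_0\in H_\sigma$. We claim that there are functions $f_\nu$, holomorphic near $\overline{D_\nu}$, such that
\begin{equation}\label{local}
\Delta^{-1}(RGf_\nu+Fz_0)\text{ is holomorphic in }D_\nu,\qquad \sum_\nu M_\nu^2\le C\|z_0\|_\sigma^2,
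\end{equation}
where $M_\nu=\sup_{D_\nu}|f_\nu|$. On an original disc, \eqref{kalman} provides a polynomial with $\pi_\nu(RGf_\nu)=-r_\nu(z_0)$ and $M_\nu\le C|s_\nu|^\sigma|r_\nu(z_0)|$, so Lemma~\ref{lem-data} applies. Near an added disc, if it is small enough, $[\,\Delta\ \ RG\,]$ has a holomorphic right inverse by (H1). This gives $f_\nu$ with $M_\nu\le C\|z_0\|$.

\emph{Step 2: a global input.} We use an interpolation series of Lagrange type. Put
\[
\Theta(s)=\frac{\ee^{-n\bar\tau s}\det\Delta(s)}{(s+\omega+2)^n},\qquad \chi_\nu(s)=s-\ii\im s_\nu+\omega+2.
\]
On $\re s>-\omega-1$, the function $\Theta$ is bounded by \eqref{bounds}, and $|\chi_\nu(s)|\ge c(1+|s-s_\nu|)$. On the circles $\partial D_\nu$ we have $|\Theta|\ge c$ and $|\chi_\nu|\le C$.

Let $\Pi_\nu$ be the sum of the principal parts of $\chi_\nu f_\nu/\Theta$ at its poles in $D_\nu$, and set $u_\nu=\Theta\Pi_\nu/\chi_\nu$. Then $u_\nu$ is holomorphic on $\re s>-\omega-1$. The quotient $u_\nu/\Theta$ has no pole outside $D_\nu$, and $(u_\nu-f_\nu)/\Theta$ has no pole in $D_\nu$. Outside $\overline{D_\nu}$, the function $\Pi_\nu$ is the Cauchy integral of $\chi_\nu f_\nu/\Theta$ over $\partial D_\nu$. This gives
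\[
|u_\nu(s)|\le CM_\nu(1+|s-s_\nu|)^{-2}
\]
outside a fixed small neighbourhood of $D_\nu$, and then everywhere by the maximum principle.

The series $\hat u=\sum_\nu u_\nu$ converges locally uniformly. By the Cauchy--Schwarz inequality, $|\hat u(s)|^2\le C\sum_\nu M_\nu^2(1+|s-s_\nu|)^{-2}$. Thus $\hat u$ belongs to the Hardy space $H^2$ of the half-plane. By the Paley--Wiener theorem, it is the Laplace transform of an input $u$ with $\|\ee^{(\omega+1)t}u\|_{L^2}\le C\|z_0\|_\sigma$.

\emph{Step 3: the state.} For $\re s\ge\bar a$, the Laplace transform $\hat z=(\varphi,\psi)$ of the resulting solution lies in $\mathcal D$ and solves $(s-\mathcal L)\hat z=z_0$ with $\varphi'(1)=G\hat u$. By \eqref{key},
\[
\varphi(0)=\Delta^{-1}(RG\hat u+Fz_0).
\]
In each $D_\nu$, both $(\hat u-f_\nu)/\Theta$ and $\Theta\Delta^{-1}$ are holomorphic. By \eqref{local}, $\varphi(0)$ and hence $\hat z$ extend holomorphically to $\re s>-\omega-1$.

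In $\mathcal S$ outside the discs, \eqref{bounds} and \eqref{inverse} give $\|(s-A)^{-1}\|\le C$ and $\|\hat z(s)-(s-A)^{-1}z_0\|\le C|\hat u(s)|$. The resolvent identity then yields
\[
\|\hat z(s)\|\le C\big(\|(\bar a+\ii\im s-A)^{-1}z_0\|+|\hat u(s)|\big).
\]
So the area integral of $\|\hat z\|^2$ over this region is at most $C\|z_0\|_\sigma^2$. Since $\|\hat z\|^2$ is subharmonic, its integral over a disc is bounded by a constant times its integral over a surrounding annulus of fixed width. The area bound therefore holds on all of $\mathcal S$.

By the mean value inequality, the $L^2$ norms of $\hat z$ on the vertical lines with $-\omega\le\re s\le\bar a$ are at most $C\|z_0\|_\sigma$. For $\re s\ge\bar a$ the same follows from \eqref{right}. The Paley--Wiener theorem gives $\|\ee^{\omega t}z\|_{L^2}\le C\|z_0\|_\sigma$. For real $z_0$ we replace $u$ by its real part. Hence $V_\omega(z_0)\le C\|z_0\|_\sigma^2$.
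\end{proof}

\begin{remark}
Disturbances added to $u$ cannot push the state out of $\mathcal X_\omega$. Indeed, let $z(t)$ be reached from $0$ by an input $u\in L^2(0,t)$. By \eqref{moment}, the choice $f_\nu(s)=-\int_0^t\ee^{s(t-t')}u(t')\,dt'$ satisfies the first part of \eqref{local} for the datum $z(t)$. Plancherel's theorem and the mean value inequality give $\sum M_\nu^2\le C_t\|u\|_{L^2}^2$. Steps 2 and 3 then give $\|z(t)\|_{\mathcal X_\omega}\le C_t\|u\|_{L^2}$.
\end{remark}

\subsection{A necessary condition}

\begin{proposition}\label{prop-nec}
Suppose that \eqref{decay} is attainable for some $\omega>0$ and $\sigma\in[0,2]$.
\begin{enumerate}
\item[(a)] The rank condition in {\rm(H1)} holds for $\re s>-\omega$.
\item[(b)] Let the rows $g_j$, $j\in J$, be linearly dependent, and let $a>-\omega$. Then, for $\re s=a$ and $|s|$ large,
\[
\max_{j\in J}|d_j(s)|+|s|^{-1}\ge c|s|^{-\sigma}.
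\]
\item[(c)] If $k\ge1$ and some $k+1$ of the rows $g_j$, $j\in\mathcal C$, are linearly dependent, then $\sigma\ge1/k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Attainability extends to complex data by taking real and imaginary parts. Let $e^\top RG=0$ and $\re s=a>-\omega$. Letting $t\to\infty$ in \eqref{moment} gives
\begin{equation}\label{obstr}
e^\top F(s)z_0=e^\top\Delta(s)\hat w(0,s),\qquad z_0\in H_\sigma.
\end{equation}

(a) If also $e^\top\Delta(s)=0$, then $e^\top F(s)=0$ by density. Applying \eqref{key} to $(x^2y,0)$, $y\in\C^n$, shows that $F(s)$ is onto. Hence $e=0$.

(b) The transform $\hat z(s)$ satisfies \eqref{ode}, and $\|\hat z(s)\|\le C\|z_0\|_\sigma$ by \eqref{decay}. Integrate \eqref{gronwall} in $x_0$ and use $\psi(0)=s\hat w(0,s)-w_0(0)$. This gives $|s\hat w(0,s)|\le C\|z_0\|_\sigma$. Take a real unit vector $e$, supported in $J$, with $e^\top RG=0$. By \eqref{obstr} and \eqref{asym},
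\[
|e^\top F(s)z_0|\le C\Big(\max_{j\in J}|d_j(s)|+|s|^{-1}\Big)\|z_0\|_\sigma.
\]
Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi=2$, and let $z_0=(0,\ \chi(x)T^{-2}\ee^{-xP_0/2}\ee^{-s(1-x)T}e)$. Since $P_0$ commutes with $T$, formula \eqref{asymF} and an integration by parts give $F(s)z_0=e+O(1/|s|)$. Also $\|z_0\|\le C$ and $\|z_0\|_2\le C|s|^2$, so $\|z_0\|_\sigma\le C|s|^\sigma$. This proves (b).

(c) Let $j_0,\dots,j_k$ be the indices of these rows. By Dirichlet's theorem~\cite{cassels}, there are infinitely many positive integers $l$ for which each $l\tau_{j_1}/\tau_{j_0},\dots,l\tau_{j_k}/\tau_{j_0}$ is within $l^{-1/k}$ of an integer. At $s=\ii\pi l/\tau_{j_0}$, the left side in (b) is then $O(l^{-1/k})$. Hence $\sigma\ge1/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

Proposition~\ref{prop-feedback} shows that (a) implies (b).

Assume (b). Proposition~\ref{prop-nec}(a) gives (H1). Let $J$ be resonant. The abscissas $a_j$, $j\in J$, have a common value $a$, and $\max_{j\in J}|d_j|$ takes arbitrarily small values on $\re s=a$. It does so at arbitrarily large $|s|$, because Dirichlet's theorem provides arbitrarily large numbers close to a multiple of every $\pi/\tau_j$. Proposition~\ref{prop-nec}(b), with $\sigma=0$ and $\omega>-a$, now gives (H2).

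Assume (c). There are finitely many nonresonant sets, so for small $\ell$ every $J_\nu$ is resonant. By (H2) and \eqref{AB}, $\kappa(K_\nu)\ge\kappa(B_\nu)\ge c$ for large $|s_\nu|$. Proposition~\ref{prop-suff} gives (a).

Condition (H1) forces $m\ge\mu$, and (H2) with $J=\mathcal C$ forces $m\ge n_c$. Conversely, let $m\ge\max\{n_c,\mu\}$. At each of the countably many zeros of $\det\Delta$, some maximal minor of $[\,W_x(1,s)\ \ G\,]$ is a nonzero polynomial in $G$. For each resonant $J$ the same is true of some maximal minor of $(g_j)_{j\in J}$, since $|J|\le n_c$. So almost every real $G$ satisfies (H1) and (H2).

Finally, if $m<n_c$, then any $m+1$ rows indexed by $\mathcal C$ are dependent. Proposition~\ref{prop-nec}(c) gives $\sigma\ge1/m$. \qed

\section{Rapid Stabilization of the $N$-layer Beam with Few Actuators}\label{sec-few}

It remains to verify the two hypotheses of Proposition~\ref{prop-suff} for almost all parameters. We obtain (H1) by varying $p$, and the bound on $\kappa(K_\nu)$ by varying $\tau$.

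\subsection{The rank condition and one actuator per layer}

\begin{lemma}\label{lem-generic}
Fix $\tau$ with $b_j\ne\pm\tau_j$ for all $j$. Condition {\rm(H1)} holds for almost every $p$ in each of these cases:
\begin{enumerate}
\item[(i)] $G$ is given by \eqref{perlayer}, with any real $c_i$;
\item[(ii)] $G$ has no zero row, and $\tau_{2i}/\tau_{2l}$ is irrational for $i\ne l$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one parameter value.} We show that it is enough to find, for each $\varrho>0$, one $p$ with $|p|<1$ for which the rank condition holds on $|s|\le\varrho$.

Let $\mathcal U\subset\C^{4N-2}$ be an open ball containing the unit ball. The plant is well posed in both directions of time, uniformly for $p\in\mathcal U$. So its eigenvalues lie in a fixed strip $|\re s|<a$. There are arbitrarily large $y$ for which the lines $\im s=\pm y$ stay at a fixed distance from the zeros of all $d_j$. For such $y$, by \eqref{asym}, no $p\in\mathcal U$ gives an eigenvalue on the boundary of $\mathcal R=\{|\re s|<a,\ |\im s|<y\}$.

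The set of $(s,p)\in\mathcal R\times\mathcal U$ where the rank condition fails is analytic, and its projection to $\mathcal U$ is therefore proper. By Remmert's theorem, the image of an analytic set under a proper holomorphic map is analytic~\cite{chirka}. The image omits a point of $\mathcal U$, so its real points form a null set. A countable union over $\mathcal R$ and $\mathcal U$ completes this step.

\emph{Step 2: case (i).} Take all $k^i_{no}=k^i_{ta}=0$, so that $W_x(1,s)$ is block diagonal, and take $\gamma_i=0$. The block of layer $i$, followed by its input column, is
\begin{equation}\label{block}
\begin{bmatrix}\phi_i(s)&\psi_i(s)&c_i\\0&sd_{2i}(s)&c_i'\end{bmatrix},\qquad \phi_i(s)=sd_{2i-1}(s)-\xi_{2i}\cosh(\tau_{2i-1}s),
\end{equation}
with $c_i'=1$. Here $\psi_i(s)=v'(1)$, where $v''-s^2\tau_{2i-1}^2v=-\partial_x\cosh(\tau_{2i}sx)$, $v(0)=0$ and $v'(0)=1$. So $\psi_i$ does not depend on $\xi_{2i}$, and $\psi_i(0)=1$.

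The minor $c_i'\psi_i-c_isd_{2i}$ is nonzero at $s=0$, so it has countably many zeros. A given $s$ is a zero of $\phi_i$ for at most one value of $\xi_{2i}$, because $sd_{2i-1}(s)$ and $\cosh(\tau_{2i-1}s)$ have no common zero. Hence, for $\xi_{2i}$ outside a countable set, this minor and the minor $c_i'\phi_i$ never vanish together. Then \eqref{block} has rank $2$ for all $s$. Small such values of $\xi_{2i}$ settle case (i).

\emph{Step 3: case (ii).} Some combination of the columns of $G$ has no zero entry, so we may assume $m=1$. Step 2 applies to each layer, as it only used $c_i'\neq0$. The layers now share their input. It suffices to arrange, in addition, that no two of the layer determinants have a common zero in $|s|\le\varrho$.

Excluding further countable sets, we choose the $\xi_{2i}$ successively so that $\phi_i$ shares no zero with $\phi_l$, $l<i$, or with any $sd_{2l}$. In particular $\xi_{2i}\ne0$. By the irrationality assumption, the only common zero of two layer determinants is then $s=0$.

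For $\gamma_i\ne0$, however, $0$ is not an eigenvalue of layer $i$. Indeed, a stationary solution has $v'+\theta$ constant, $\theta''=\gamma_i(v'+\theta)$ and $\theta'(0)=\theta'(1)=0$. So $v'+\theta=0$ and $\theta$ is constant. Then $v'(1)=0$ gives $\theta=0$, and the condition at $x=0$ gives $v=0$.

Fix a small closed disc around $0$ that contains no other zero of the determinants at $\gamma=0$. For all small $\gamma_i$, each layer keeps its rank condition on $|s|\le\varrho$, and common zeros in $|s|\le\varrho$ can occur only in this disc. The zeros of layer $i$ in the disc are nonzero for $\gamma_i\ne0$, and tend to $0$ with $\gamma_i$. Choosing successively $\gamma_1\gg\gamma_2\gg\dots\gg\gamma_N>0$ separates the zeros of different layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemma~\ref{lem-generic}(i), for almost every $p$ a matrix with $N$ columns satisfies (H1). Thus $\mu\le N\le n_c$, and Theorem~\ref{thm1} gives the least number of inputs.

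Now let all $\xi_{2i-1}\ne0$. A resonant set then has only even or only odd indices, so it contains at most one index from each layer. For \eqref{perlayer}, condition (H2) therefore holds as soon as no $g_j$ vanishes. This is clear for a layer with two different speeds. For an isotachic layer, the entries of $g_{2i-1}$ and $g_{2i}$ in column $i$ are
\[
c_i\cos\frac{\sqrt{\gamma_i}}2+\frac1{\sqrt{\gamma_i}}\sin\frac{\sqrt{\gamma_i}}2,\qquad
\cos\frac{\sqrt{\gamma_i}}2-c_i\sqrt{\gamma_i}\sin\frac{\sqrt{\gamma_i}}2.
\]
Each vanishes only on a discrete set of $\gamma_i$. Theorem~\ref{thm1} completes the proof.
\end{proof}

\subsection{A measure estimate for Kalman matrices}

\begin{lemma}\label{lem-small}
Let $g_j$, $j\in J$, be at most $n$ real row vectors, any $k$ or fewer of which are linearly independent, where $k\geq 1$. For $x\in[-1,1]^J$, let $K(x)$ be the matrix with rows $(g_j,x_jg_j,\dots,x_j^ng_j)$. Then
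\[
\meas\{x:\kappa(K(x))\le\epsilon\}\le C\epsilon^k|\ln\epsilon|^n,\qquad 0<\epsilon<\tfrac12.
\]
\end{lemma}

\begin{proof}
We may assume that $\epsilon$ is small and that $|J|>k$, since otherwise the set is empty. Multiplying the $g_j$ on the right by a generic matrix with $k$ columns preserves the hypothesis, and increases $\kappa$ by at most a constant factor. So we may assume $g_j\in\R^{1\times k}$.

Let $\mathcal P_l$ be the space of $\R^k$-valued polynomials of degree at most $l$, with the Euclidean norm of the coefficients. Let $\partial$ denote differentiation on $\mathcal P_n$. The matrix $K(x)$ is the map $f\mapsto(g_jf(x_j))_{j\in J}$ on $\mathcal P_n$.

\emph{Step 1: dyadic weights.} If $\kappa(K(x))\le\epsilon$, there is $e\in\R^J$ with $\max|e_j|=1$ and $|e^\top K(x)|\le C\epsilon$. Changing each $e_j$ by at most $\epsilon$, we may assume $|e_j|\ge\epsilon$. Since $|\sum e_jg_j|\le C\epsilon$, the independence hypothesis forces at least $k$ of the $|e_j|$ to exceed a constant $c>0$.

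Choose powers of two $\varpi_j$ with $\varpi_j/2<|e_j|\le\varpi_j$. There are $O(|\ln\epsilon|^n)$ possible vectors $\varpi$. Fix one of them, put $\mathcal E(x)=\diag(\varpi_j)K(x)$, and define
\[
\mathcal N=\{x\in[-1,1]^J:\ |\mathcal E(x)^\top y^0|\le C\epsilon\text{ for some }y^0\text{ with }\tfrac12\le|y_j^0|\le1\}.
\]
It suffices to prove $\meas\mathcal N\le C\epsilon^k$.

\emph{Step 2: an area bound.} Consider the polynomial map $\Psi(x,y)=(x,\,y,\,\epsilon^{-1}\mathcal E(x)^\top y)$ on
\[
\Omega=\{(x,y):\ x\in\mathcal N,\ \tfrac14\le|y_j|\le2,\ |\mathcal E(x)^\top y|\le(C+1)\epsilon\}.
\]
The image $\Psi(\Omega)$ lies in a fixed bounded set. By the Cauchy--Binet formula, $\mathcal J=\det(\Psi'^\top\Psi')^{1/2}$ is at most the sum of the moduli of the maximal minors of $\Psi'$. Each minor is the Jacobian of a polynomial self-map of $\R^{2|J|}$ of degree at most $n+1$. By B\'ezout's theorem, a point has at most $(n+1)^{2n}$ nondegenerate preimages under such a map. The change of variables formula therefore gives
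\begin{equation}\label{area}
\int_\Omega\mathcal J\,dx\,dy\le C.
\end{equation}
This is the usual volume bound for semialgebraic sets~\cite{yomdin}.

Put $\mathcal Q=I+\epsilon^{-2}\mathcal E^\top\mathcal E$, a positive quadratic form on $\mathcal P_n$. For $x\in\mathcal N$, the fibre of $\Omega$ over $x$ contains the ellipsoid $y^0+\{y:|y|^2+\epsilon^{-2}|\mathcal E^\top y|^2\le\frac1{16}\}$. Its volume is
\begin{equation}\label{fibre}
c\det(I+\epsilon^{-2}\mathcal E\mathcal E^\top)^{-1/2}=c(\det\mathcal Q)^{-1/2}.
\end{equation}

\emph{Step 3: the Jacobian.} We have $\langle\mathcal E^\top y,f\rangle=\sum_jy_j\varpi_jg_jf(x_j)$, whose derivative in $x_j$ is $y_j(\mathcal E\partial f)_j$. On $\Omega$, using $|y_j|\ge\frac14$ and $\partial^\top\partial\le n^2\mathcal Q$, we obtain
\[
\mathcal J^2=\det\big(\mathcal Q+\epsilon^{-2}\partial^\top\mathcal E^\top\diag(y_j^2)\,\mathcal E\partial\big)\ge c\det(\mathcal Q+\partial^\top\mathcal Q\partial).
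\]
The operator $\partial$ vanishes on $\mathcal P_0$, and maps $\mathcal P_0^\perp$ onto $\mathcal P_{n-1}$ with determinant $(n!)^k$. Take the Schur complement with respect to $\mathcal P_0$, and drop from it the Schur complement of $\mathcal Q$, which is positive. This gives
\[
\det(\mathcal Q+\partial^\top\mathcal Q\partial)\ge\det(\mathcal Q|_{\mathcal P_0})\,\det(\mathcal Q|_{\mathcal P_{n-1}}).
\]
The first factor is at least $c\epsilon^{-2k}$, because $k$ independent rows carry weights $\varpi_j\ge c$.

For the second factor, let $\chi(t)=t^{n-|J|}\prod_j(t-x_j)$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\R^k$. Replacing the basis vectors $t^n\mathbf e_l$ of $\mathcal P_n$ by $\chi\mathbf e_l$ is a change of basis with determinant one. Since $\mathcal E(\chi\mathbf e_l)=0$, the new vectors have bounded $\mathcal Q$-norm. The Hadamard--Fischer inequality gives $\det\mathcal Q\le C\det(\mathcal Q|_{\mathcal P_{n-1}})$.

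Altogether, $\mathcal J\ge c\epsilon^{-k}(\det\mathcal Q)^{1/2}$ on $\Omega$. With \eqref{area} and \eqref{fibre}, this yields $\epsilon^{-k}\meas\mathcal N\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}

For $j\notin\mathcal C$, the abscissa $a_j$ is a nonconstant analytic function of $\tau_j$ on each side of $|b_j|$. So the following conditions define an open set of $\tau$ of full measure: the $\tau_j$ are distinct, $\tau_j\ne|b_j|$ for all $j$, and the $a_j$ with $j\notin\mathcal C$ are distinct. It suffices to let $\tau$ range over a compact box $\mathcal B$ in this set, and $p$ over a compact set. Then $R=I$, and $\ell$ and the constants in Lemmas~\ref{lem-asym} and~\ref{lem-div} can be chosen uniformly. By Lemma~\ref{lem-generic}(ii) and Fubini's theorem, (H1) holds for almost every $(\tau,p)$.

Every resonant set is now a singleton or a subset of $\mathcal C$. Part (a) therefore follows from Theorem~\ref{thm1}. We turn to part (b).

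\emph{Step 1: the lower bound.} Proposition~\ref{prop-nec}(c) excludes $\sigma<1/k$. By Khintchine's theorem~\cite{cassels}, for almost every vector $\vartheta\in\R^k$ there are infinitely many $l$ such that all entries of $l\vartheta$ are within $(l\ln l)^{-1/k}$ of an integer. Use these $l$ in the proof of Proposition~\ref{prop-nec}(c). For $k\ge2$, the left side in Proposition~\ref{prop-nec}(b) is then $o(l^{-1/k})$. This excludes $\sigma=1/k$ for almost every $\tau$.

\emph{Step 2: distribution of the zeros.} We now bound $\kappa(K_\nu)$ from below. A disc centred off the imaginary axis has $|J_\nu|=1$. For such discs $\kappa(K_\nu)\ge c$ when $|s_\nu|$ is large, because $G$ has no zero row.

The other discs have centres $\pm\ii q$ with $q\in\frac\ell2\mathbb N$. We treat the sign $+$, the other sign being identical. For each $q$ there are at most $3n$ possible radii and $2^n$ possible index sets. Fix $p$, a large $q$, a radius and a set $J\subset\mathcal C$. Let $\mathcal B'$ be the set of $\tau\in\mathcal B$ for which this disc is one of the $D_\nu$ and $J_\nu=J$. Fix a small $\varepsilon>0$. We will prove that
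\begin{equation}\label{goal}
\kappa(K_\nu)\ge c\,q^{-1/k-(n^2+2)\varepsilon}\quad\text{on $\mathcal B'$, outside a set of measure }O(q^{-1-\varepsilon/2}).
\end{equation}
These measures are summable over $q$, uniformly in $p$. The Borel--Cantelli lemma and Proposition~\ref{prop-suff}, applied along a sequence $\varepsilon\to0$, then finish the proof.

On $\mathcal B'$, the zeros in the disc are $\lambda_j=\ii(q+x_j)$, where
\[
x_j=\pi l_j/\tau_j-q\in[-1,1],\qquad j\in J.
\]
Each integer $l_j$ takes $O(q)$ values, and for each of them $|d\tau_j/dx_j|\le C/q$. So, for every Borel set $\mathcal N\subset[-1,1]^J$,
\begin{equation}\label{density}
\meas\{\tau\in\mathcal B':x\in\mathcal N\}\le C\meas\mathcal N.
\end{equation}
By \eqref{density} and Lemma~\ref{lem-small}, after removing a set of measure $O(q^{-1-\varepsilon/2})$ we have
\begin{equation}\label{unpert}
\kappa(K(x))\ge q^{-1/k-\varepsilon}.
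\end{equation}
By \eqref{AB}, $\kappa(K_\nu)\ge\kappa(K(x))-C/q$. For $k\ge2$ and $\varepsilon<\frac12$, this proves \eqref{goal}.

\emph{Step 3: the case $k=1$, reduction to a determinant.} Here the error $C/q$ is not negligible. Replace $G$ by a combination of its columns with no zero entry, and apply Step 2 to this column. A lower bound on $\kappa(K_\nu)$ for the column implies one for $G$. So we assume $m=1$, and also $|J|\ge2$. Put $\delta=\min_{j\ne l}|x_j-x_l|$.

For $t\in\C$, let $K^t$ be the square Kalman matrix of the pair
\[
(1-t)\big(\diag(\ii x_j),(g_j)_{j\in J}\big)+t(A_\nu,B_\nu).
\]
Then $\kappa(K_\nu)\ge\kappa(K^1)$. The matrix $K^0$ is a Vandermonde matrix with rows multiplied by the $g_j$. By Lagrange interpolation, $|(K^0)^{-1}|$ is comparable to $\max_j\prod_{l\ne j}|x_j-x_l|^{-1}$. The Cayley--Hamilton theorem gives $\kappa(K(x))\le C\kappa(K^0)$. So \eqref{unpert} implies
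\begin{equation}\label{gap}
|(K^0)^{-1}|\le Cq^{1+\varepsilon},\qquad \delta\ge cq^{-1-\varepsilon}.
\end{equation}

Lemmas~\ref{lem-asym} and~\ref{lem-div} remain valid on our disc, with uniform constants, for complex $\tau$ within $q^{-3/2}$ of $\mathcal B'$. Indeed, such a change alters $s\tau_j$ and $d_j(s)$ by $O(q^{-1/2})$. The matrices $A_\nu$ and $B_\nu$ are holomorphic in $\tau$, since they come from inverting a holomorphic family of operators.

If $|t|/(q\delta)$ is small, then by \eqref{AB} the state matrix of the pair has eigenvalues $\ii x_j+O(|t|/q)$ and is diagonalized by a matrix $I+O(|t|/(q\delta))$. The input vector is $(g_j)+O(|t|/q)$. After this diagonalization, $K^t$ is again a Vandermonde matrix with scaled rows. Hence there is a constant $L$ such that, for real or complex $\tau$ as above,
\begin{equation}\label{pert}
|t|\le q\delta/L\quad\Longrightarrow\quad\Big|\frac{\det K^t}{\det K^0}-1\Big|\le\frac12,\qquad |(K^t)^{-1}|\le C|(K^0)^{-1}|.
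\end{equation}

The adjugate of $K^t$ is a polynomial in $t$ of degree at most $n^2$. By \eqref{gap} and \eqref{pert}, it is bounded by $Cq^{1+\varepsilon}|\det K^0|$ for $|t|\le cq^{-\varepsilon}$. By Cauchy's estimates, it is bounded by $Cq^{1+(n^2+1)\varepsilon}|\det K^0|$ at $t=1$. So \eqref{goal} follows once we prove
\begin{equation}\label{det}
|\det K^1|\ge cq^{-\varepsilon}|\det K^0|\quad\text{outside a set of measure }O(q^{-1-\varepsilon}).
\end{equation}

\emph{Step 4: proof of \eqref{det}.} If $\delta\ge L/q$, we use \eqref{pert} with $t=1$. By \eqref{density}, the set where two different pairs of the $x_j$ have gaps below $3L/q$ has measure $O(q^{-2})$, and we discard it. In the remaining case one pair satisfies $|x_j-x_l|<L/q$, and all other gaps are at least $3L/q$.

Fix this pair, the integer $l_j$, and all components of $\tau$ except $\tau_j$. Let $x_j$ range over the complex disc $|x_j-x_l|\le L/q$. Then $\tau_j=\pi l_j/(q+x_j)$ moves by $O(q^{-2})$, which is allowed in Step 3. The function
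\[
\Phi(x_j)=(x_j-x_l)\,\frac{\det K^1}{\det K^0}
\]
is holomorphic on this disc, because $x_j-x_l$ is the only factor of $\det K^0$ that vanishes there. On the boundary circle $\delta=L/q$, so \eqref{pert} gives $|\Phi(x_j)-(x_j-x_l)|\le\frac12|x_j-x_l|$.

By Rouch\'e's theorem, $\Phi$ has exactly one zero $x^*$ in the disc. On the circle we have $|\Phi(x_j)/(x_j-x^*)|\ge\frac14$, and by the minimum principle the same holds inside. Therefore
\[
\Big|\frac{\det K^1}{\det K^0}\Big|\ge\frac q{4L}\,|x_j-x^*|.
\]
This gives the inequality in \eqref{det} unless $|x_j-x^*|\le q^{-1-\varepsilon}$. The corresponding real $\tau_j$ form a set of length $O(q^{-2-\varepsilon})$. Summing over the $O(q)$ values of $l_j$ and over the pairs, and integrating in the other components of $\tau$, proves \eqref{det}. \qed

\section{Examples}\label{sec-examples}

\paragraph*{Repeated layers}
Let all layers and all interfaces be identical, with $\xi_1\notin\{0,\pm\tau_1\}$. Then $p$ ranges over an open subset of a four-dimensional subspace. Steps 1 and 2 of Lemma~\ref{lem-generic} apply unchanged in this subspace, because the $\xi_{2i}$ in Step 2 can be taken equal. So for almost every such laminate, $N$ inputs are necessary and sufficient for rapid stabilization in the energy norm. If also $\tau_1=\tau_2$, we may take $c_i=0$ in \eqref{perlayer}. The $N$ torques then suffice, and no force is needed.

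\paragraph*{A common force and a common torque}
Let $N\ge2$, $U_{2i-1}=u_1$ and $U_{2i}=u_2$ for all $i$. Here $k=1$. For almost every beam, exponential decay in the energy norm is impossible, which confirms the remark in~\cite{source} for that norm. Nevertheless, every decay rate is achieved for data in $H_\sigma$ with $\sigma>1$. The same is true with the single input $U_1=\dots=U_{2N}=u$.

\paragraph*{Four layers}
Let $N=4$, let all $\xi_{2i-1}\ne0$, and let $G$ have rows $(1,j,\dots,j^{m-1})$ for $j=1,\dots,8$. Any $m$ of these rows are independent. For almost every beam, the critical loss is as follows.
\[
\begin{array}{c|cccc}
\text{number of inputs }m&1&2&3&4,\dots,8\\\hline
\text{critical loss}&1&1/2&1/3&0
\end{array}
\]
The exceptional set in Theorem~\ref{thm3} cannot be removed. If the four rotational speeds are commensurate, then $d_2,d_4,d_6,d_8$ have infinitely many common zeros. Proposition~\ref{prop-nec}(b) then forces $\sigma\ge1$ for every $m\le3$.

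\section{Concluding remarks}\label{sec-conclusion}

The actuation needed by a multilayer Timoshenko beam is governed by the waves that are reflected without gain or loss. Their frequencies keep returning close to one another. Stabilization in the energy norm requires a separate input for each of these wave families, and with $m$ inputs in general position, fewer than that number, the critical loss is $1/m$ derivatives for almost every beam. Anti-damped waves lie on other vertical lines of the spectrum, so they can share the same inputs.

Three questions are left open. We have not decided the endpoint $\sigma=1$ when $k=1$. Theorem~\ref{thm3} does not cover matrices with zero rows, such as actuation of the outer layer alone, where some waves are reached only through the couplings. Finally, it would be useful to realize the $N$-input law of Theorem~\ref{thm2} with explicit gain kernels, as backstepping does for $2N$ inputs.

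\end{document}
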